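\documentclass[12pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=3pt,topsep=5pt,label=(\roman*)}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{The largest preference domain for\\ regulated matching with transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a regulator signs every agreement, a setwise stable outcome is known to exist if the other agents satisfy hereditary individual rationality, which under quasilinear utilities means submodularity. We determine how far this assumption can be relaxed in markets with continuous transfers, continuous utilities, and finite willingness to pay. A strictly weaker condition, hereditary revenue, guarantees existence whenever the regulator's utility is nondecreasing in money. It cannot be weakened: every preference that violates it causes nonexistence in some market with such a regulator and two further agents who care only about money. For quasilinear agents, the condition remains necessary in this maximal-domain sense when the regulator maximizes its receipts and the added agents have unit demand. Among monotone valuations, it defines a class strictly between submodular and XOS. Some members of this class on $n$ agreements are a factor $\Omega(n^{1/16})$ away from every submodular function.
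\end{abstract}

\section{Introduction}\label{sec:intro}

An existence theorem for a matching market raises the question of whether its restriction on preferences is needed. \citet{H26} studies multilateral markets in which one agent, the regulator, is a party to all agreements. He proves that a setwise stable outcome exists if the remaining, ordinary agents satisfy \textbf{hereditary individual rationality} (HIR): an agent who is willing to keep a bundle of contracts is also willing to keep any part of it. For an agent with quasilinear utility, he shows that HIR is the same as submodularity. With finitely many contracts and strict preferences, a version of his counterexample shows that HIR cannot be relaxed (Remark~\ref{rem:finite}). One might therefore expect submodularity to be the limit in markets with transfers.

We show that it is not, and we find the limit exactly. The threat to stability is that the regulator cancels some of an agent's contracts and goes on collecting the payments on the others. HIR removes this threat by making the residual bundle individually rational. But the regulator cares only about which agreements are executed and how much it receives in total. A residual bundle that the agent dislikes is thus harmless if the regulator could have raised the same total from the same agreements at other, individually rational prices. \textbf{Hereditary revenue} (HR) is the condition that makes this reasoning work. For a quasilinear agent it has a simple form. Let $R(S)$ be the largest total payment at which the portfolio $S$ can be made individually rational. Then HR requires that $R(S)$ can be raised at individually rational prices that charge at most $R(T)$ for each $T\subseteq S$.

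We keep Huang's assumptions of continuity and finite willingness to pay throughout. Our first result is that HR describes the largest domain for existence when the regulator's utility is nondecreasing in money. If all ordinary agents satisfy HR, a setwise stable outcome exists (Proposition~\ref{prop:exist}). If one agent violates it, existence fails in a market with bilateral agreements and only two other ordinary agents, both of whom care only about money (Proposition~\ref{prop:necessity}). Neither statement assumes quasilinearity, and the domain is not assumed to be closed under any transformation of utilities.

Our second result concerns quasilinear ordinary agents. Here HR guarantees existence whether or not the regulator's utility is monotone. Moreover, nothing is gained by restricting the regulator. Every valuation that violates HR causes nonexistence in a market with multilateral agreements in which the regulator simply maximizes its receipts and all other agents have unit demand (Proposition~\ref{prop:unit}).

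Our third result measures the improvement over submodularity. Every real-valued HR valuation is fractionally subadditive, and among monotone valuations
\[
 \text{submodular}\ \subsetneq\ \text{HR}\ \subsetneq\ \text{XOS}
\]
(Proposition~\ref{prop:xos}). The first gap is large in two senses. Any real-valued valuation, however complementary, is the marginal valuation of an HR agent who already holds one agreement (Proposition~\ref{prop:universal}). And for $n=k^2$, there is a monotone HR valuation on $n$ agreements that no submodular function approximates within a factor smaller than $n^{1/16}/2$ (Proposition~\ref{prop:far}). We do not determine the best exponent in this last statement; it is at most $1/2$.

Our results belong to the literature on maximal domains. Gross substitutability is maximal for the existence of Walrasian equilibrium in the presence of unit-demand buyers (\citealp{GS99}; see also \citealp{BEF20}), and substitutability is maximal for stability in many-to-many matching with contracts (\citealp{HK17}). \citet{HK08} show that substitutability is not necessary in many-to-one matching with contracts, and \citet{GJMNO26} propose a relaxation of it for pairwise stability. We borrow from this literature the form of the converse, in which one offending agent is surrounded by simple ones. For setwise stability in multilateral markets without transfers, \citet{BH21} restrict the possible coalitions rather than preferences, and \citet{H23} gives a sufficient condition based on scale economies. Our existence argument refines the selection principle of \citet[Proposition~1]{H26}, and our counterexamples build on the blocking cycle in his Example~2.

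The paper also relates to work on complement-free valuations (e.g., \citealp{LLN06,F09}). The polyhedron of prices at which a buyer keeps an entire bundle is used by \citet{BNP14} in their study of price competition. Valuations built from disjoint blocks are a standard device for separating XOS from submodular functions (e.g., \citealp{BDFKNR12}), and we use them in Proposition~\ref{prop:far}. To our knowledge, the class of HR valuations has not been studied before.

Section~\ref{sec:framework} describes the model and defines HR. Section~\ref{sec:domain} proves that HR is the largest domain. Section~\ref{sec:quasi} treats quasilinear utilities, and Section~\ref{sec:size} compares HR with submodularity. The longer proofs are in the appendix.

\section{Framework}\label{sec:framework}

\subsection{Preliminaries}

The model is that of \citet[Section~4]{H26}. There are a regulator $r$, a finite set $J$ of ordinary agents, and a finite set $\Omega$ of agreements. The set $N(w)$ of signatories of an agreement $w$ contains $r$ and at least one ordinary agent. A \textbf{contract} is a pair $(w,\mathbf t^w)$, where $t_i^w\in\R$ is the payment of $i\in N(w)$ and $\sum_{i\in N(w)}t_i^w=0$. An \textbf{outcome} $Y$ is a set of contracts with at most one contract per agreement. We write $\tau(Y)$ for the set of agreements that it executes and $Y_i$ for agent $i$'s \textbf{bundle}, the contracts of $Y$ that $i$ signs. For $\Psi\subseteq\Omega$, let $\Psi_i=\{w\in\Psi:i\in N(w)\}$. Subsets of $\Omega_i$ are called \textbf{portfolios}.

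Utility depends on the portfolio and on total net receipts:
\[
 u_i(Y)=V_i\Bigl(\tau(Y_i),\,-\sum_{(w,\mathbf t^w)\in Y_i}t_i^w\Bigr),
 \qquad V_i:2^{\Omega_i}\times\R\to\R\cup\{-\infty\}.
\]
All agents, including the regulator, are assumed to satisfy Huang's \textbf{monetary preference conditions}:
\begin{enumerate}
\item $V_i(\varnothing,0)$ is finite, and we normalize it to $0$;
\item $V_i(S,\cdot)$ is continuous as a map into $\R\cup\{-\infty\}$ for each portfolio $S$;
\item for each portfolio $S$ there is a real number $b_i(S)$ such that $V_i(S,-m)\ge0$ implies $m\le b_i(S)$.
\end{enumerate}
The regulator is \textbf{monotone} if $V_r(\Psi,\cdot)$ is nondecreasing for every $\Psi$. An agent is \textbf{quasilinear} if $V_i(S,m)=v_i(S)+m$ for a valuation $v_i:2^{\Omega_i}\to\R\cup\{-\infty\}$ with $v_i(\varnothing)=0$.

\subsection{Setwise stability}

A bundle is \textbf{individually rational} for an agent if no subset of it gives the agent higher utility. An outcome is individually rational if every agent's bundle is.

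\begin{definition}[Setwise stability]
A nonempty set $Z$ of contracts, disjoint from $Y$, \textbf{setwise blocks} the outcome $Y$ if there is an outcome $Y^*$ with $Z\subseteq Y^*\subseteq Y\cup Z$ such that, for every signatory $i$ of a contract in $Z$, the bundle $Y_i^*$ is individually rational and $u_i(Y^*)>u_i(Y)$. An individually rational outcome that is not setwise blocked is \textbf{setwise stable}.
\end{definition}

This is the convention of \citet{EO06} and \citet{KW09}. We call $Y^*$ the final outcome of the block. An agent satisfies HIR if all subsets of its individually rational bundles are individually rational.

A \textbf{domain} is a class of preferences of ordinary agents, each defined on some finite set of agreements whose names are immaterial. A domain \textbf{guarantees existence} for a class of regulators if a setwise stable outcome exists in every market whose regulator is in that class and whose ordinary agents have preferences in the domain.

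\subsection{Hereditary revenue}\label{sec:hr}

Fix an ordinary agent, drop its subscript, and let $E$ be its set of agreements. For $T\subseteq S\subseteq E$ and a payment vector $p\in\R^S$, write $p(T)=\sum_{w\in T}p_w$. The individually rational payments on $S$ and the \textbf{revenue} of $S$ are
\begin{align*}
 P(S)&=\{p\in\R^S: V(S,-p(S))\ge V(T,-p(T))\text{ for all }T\subseteq S\},\\
 R(S)&=\sup\{p(S):p\in P(S)\},
\end{align*}
where $\sup\varnothing=-\infty$. The set $P(S)$ is closed, and $R(S)\le b(S)$. Define the \textbf{secure revenue} $f$ recursively by
\begin{equation}\label{eq:secure}
 \begin{aligned}
 Q(S)&=\{p\in P(S):p(T)\le f(T)\text{ for all }T\subsetneq S\},\\
 f(S)&=\sup\{p(S):p\in Q(S)\}.
 \end{aligned}
\end{equation}
Thus $f(\varnothing)=0$ and $f\le R$. At payments in $Q(S)$, cancelling contracts never leaves the agent paying more than the secure revenue of what remains.

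\begin{definition}[Hereditary revenue]\label{def:hr}
The agent satisfies \textbf{hereditary revenue} (HR) if, for every $S\subseteq E$,
\[
 p\in P(S)\ \text{ and }\ V(S,-p(S))>0
 \quad\Longrightarrow\quad p(S)\le f(S).
\]
\end{definition}

\begin{lemma}[Comparison with HIR]\label{lem:hir}
HIR implies HR.
\end{lemma}

Under HIR, the restriction of $p\in P(S)$ to $T\subseteq S$ lies in $P(T)$, so $p(T)\le R(T)$. Induction on $|S|$ then gives $Q(S)=P(S)$ and $f(S)=R(S)$, which implies HR. Example~\ref{ex:packages} below shows that the converse fails.

\begin{lemma}[Attainment and a uniform margin]\label{lem:compact}
Let $S\subseteq E$ be nonempty.
\begin{enumerate}
\item If $f(S)>-\infty$, some $p\in Q(S)$ has $p(S)=f(S)$.
\item For each real $t>f(S)$ there are real numbers $s_T>f(T)$, one for each nonempty $T\subsetneq S$, such that every $p\in P(S)$ with $p(S)\ge t$ satisfies $p(T)\ge s_T$ for at least one such $T$.
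\end{enumerate}
\end{lemma}

If $|S|=1$, then $Q(S)=P(S)$ is a closed subset of $\R$ that is bounded above. This gives (i), and (ii) holds because no $p\in P(S)$ has $p(S)\ge t$. If $|S|\ge2$, fix a real $t$, put $s_T^n=\max\{f(T),-n\}+1/n$, and consider the decreasing sequence of sets
\[
 C_n=\{p\in P(S):p(S)\ge t,\ \ p(T)\le s_T^n\text{ for all nonempty }T\subsetneq S\}.
\]
On $C_n$, each coordinate is bounded above and the sum of the coordinates is bounded below. Hence $C_n$ is compact, and so is $\bigcap_nC_n=\{p\in Q(S):p(S)\ge t\}$. Taking $t<f(S)$ proves (i). If $t>f(S)$, the intersection is empty. Some $C_n$ is then empty, and $s_T=s_T^n$ proves (ii).

\section{The largest domain}\label{sec:domain}

\subsection{Existence}

\begin{proposition}[Existence under hereditary revenue]\label{prop:exist}
Suppose that all ordinary agents satisfy HR. If the regulator is monotone, or if all ordinary agents are quasilinear, a setwise stable outcome exists.
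\end{proposition}

Call a pair $(\Psi,m)\in2^\Omega\times\R$ \emph{admissible} if $m\le\sum_{i\in J}f_i(\Psi_i)$, with $m=0$ when $\Psi=\varnothing$. The pair $(\varnothing,0)$ is admissible and gives the regulator utility $0$, and $V_r(\Psi,m)\ge0$ requires $m\ge-b_r(\Psi)$. By continuity, $V_r$ therefore attains a maximum over the admissible pairs, say at $(\Psi,m)$.

We can arrange that there are $p_i\in Q_i(\Psi_i)$ with $\sum_{i\in J}p_i(\Psi_i)=m$. If the regulator is monotone, take $m=\sum_if_i(\Psi_i)$ and apply Lemma~\ref{lem:compact}(i). If the ordinary agents are quasilinear, lowering a coordinate keeps a vector in $Q_i(\Psi_i)$, so we start from the vectors of Lemma~\ref{lem:compact}(i) and lower one payment as needed. Let $Y$ execute $\Psi$ with these payments, the regulator's payment balancing each contract. Then $Y$ is individually rational for the ordinary agents, and $u_r(Y)=V_r(\Psi,m)$.

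Let $Y'$ be any outcome in which each ordinary agent $i$ holds either a subset of $Y_i$ or an individually rational bundle with positive utility. Then $i$ pays at most $f_i(\tau(Y_i'))$. In the first case this follows from $p_i\in Q_i(\Psi_i)$, and in the second from HR. The agreements executed in $Y'$ and the regulator's receipts thus form an admissible pair, so $u_r(Y')\le u_r(Y)$.

Every subset of $Y$ is such an outcome $Y'$, so $Y$ is individually rational for the regulator. The final outcome of a block would be one as well: an ordinary participant gets an individually rational bundle with utility above $u_i(Y)\ge0$, and a nonparticipant keeps a subset of $Y_i$. As the regulator must gain from any block, $Y$ is setwise stable.

By Lemma~\ref{lem:hir}, Proposition~\ref{prop:exist} extends the existence statement of \citet[Proposition~4]{H26} in both of the cases that it covers. We make no claim about markets in which the regulator is not monotone and some ordinary agent is not quasilinear.

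\subsection{Necessity}

An ordinary agent is \textbf{passive} if it can sign only one agreement and its utility equals its net receipts. Passive agents satisfy HIR.

\begin{proposition}[Nonexistence without hereditary revenue]\label{prop:necessity}
Suppose that agent $i$ violates HR. There is a market with no setwise stable outcome in which the regulator is monotone, the ordinary agents are $i$ and two passive agents, and every agreement has exactly two signatories.
\end{proposition}

In this market, the regulator has an outside option that it will give up for a portfolio $S$ of $i$'s agreements only if $i$ pays more than $f(S)$. Agent $i$ is willing to do so, which makes the outside option unstable. By Lemma~\ref{lem:compact}(ii), however, any such payments overcharge some part $T$ of $S$. The regulator then keeps $T$, cancels the rest, and signs with a passive agent.

\begin{corollary}[The largest domain]\label{cor:domain}
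A domain that contains the passive preference guarantees existence for all monotone regulators if and only if each of its members satisfies HR.
\end{corollary}

This follows from Propositions~\ref{prop:exist} and~\ref{prop:necessity}. The HR domain is thus maximal, and it also contains every other domain that includes the passive preference and guarantees existence.

\begin{remark}[Finite-contract markets]\label{rem:finite}
The gain over HIR is due to transfers. Suppose that there are finitely many contracts and preferences are strict. Let $S$ be individually rational for $i$ while $T\subsetneq S$ is not. Make $i$'s contracts bilateral, add a contract $z$ between $r$ and a new agent who wants it, and let the regulator's acceptable bundles be $T\cup\{z\}\succ S\succ\{z\}\succ\varnothing$. The individually rational outcomes are $\varnothing$, $\{z\}$, and $S$. As in \citet[Example~2]{H26}, they are blocked with final outcomes $\{z\}$, $S$, and $T\cup\{z\}$, respectively.
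\end{remark}

\section{Quasilinear utilities}\label{sec:quasi}

\subsection{A linear programming form}

Let the agent be quasilinear with valuation $v$. If $v(S)=-\infty$, then $P(S)$ is empty. Otherwise
\begin{equation}\label{eq:polyhedron}
 P(S)=\{p\in\R^S:p(D)\le v(S)-v(S\setminus D)\text{ for all }D\subseteq S\},
\end{equation}
and $R(S)$ is the finite value of a linear program. We call $v$ an HR valuation if the agent satisfies HR.

\begin{lemma}[HR under quasilinear utilities]\label{lem:lp}
The following statements are equivalent:
\begin{enumerate}
\item $v$ is an HR valuation;
\item $f=R$;
\item for every $S$ with $v(S)>-\infty$, there is a vector $p$ such that
\begin{equation}\label{eq:hr}
 p\in P(S),\qquad p(S)=R(S),\qquad p(T)\le R(T)\ \text{ for all }T\subseteq S.
\end{equation}
\end{enumerate}
\end{lemma}

If $S\ne\varnothing$ and $p\in P(S)$, lowering one payment slightly preserves membership in $P(S)$ and makes utility positive. Hence (i) implies $R\le f$, which is (ii), and the converse is immediate. Lemma~\ref{lem:compact}(i) shows that (ii) implies (iii). Finally, assume (iii) and suppose that $f=R$ on the proper subsets of $S$. If $v(S)$ is finite, the vector in \eqref{eq:hr} lies in $Q(S)$, so $f(S)=R(S)$. Otherwise both values are $-\infty$. Induction gives (ii).

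If $v$ is submodular and $v(S)$ is finite, the marginal values $p_w=v(S)-v(S\setminus\{w\})$ lie in $P(S)$ and dominate all other vectors in it. They only rise when $S$ shrinks, so \eqref{eq:hr} holds. The next example shows that HR does not require marginal values to behave in this way.

\begin{example}[Two specialized packages or one integrated package]\label{ex:packages}
An organization can run the specialized packages $x$ and $y$, worth $3$ each, or instead the integrated package $z$, worth $c$, where $3\le c<6$:
\[
 v(S)=\max\bigl\{3\,|S\cap\{x,y\}|,\ c\,|S\cap\{z\}|\bigr\}.
\]
This valuation is not submodular, since $x$ adds $0$ to $\{z\}$ but adds $6-c$ to $\{y,z\}$. We claim that it satisfies HR exactly when $c\ge4$.

The restriction of $v$ to any two agreements is submodular, so \eqref{eq:hr} needs to be checked only for $S=\{x,y,z\}$. The revenues of the proper subsets are
\begin{gather*}
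 R(\{x\})=R(\{y\})=3,\qquad R(\{z\})=c,\\
 R(\{x,y\})=6,\qquad R(\{x,z\})=R(\{y,z\})=c-3.
\end{gather*}
Every $p\in P(S)$ has $p_x+p_y\le6-c$ and $p_z\le0$, and the vector $(3-c/2,\,3-c/2,\,0)\in P(S)$ attains both bounds. Any revenue-maximizing vector therefore charges at least $3-c/2$ for $\{x,z\}$ or for $\{y,z\}$. So \eqref{eq:hr} requires $3-c/2\le c-3$, that is, $c\ge4$. In that case the displayed vector satisfies \eqref{eq:hr}.

For $c=4$ the payments are $(1,1,0)$. If $y$ is cancelled, the organization pays $1$ for a package $x$ that it no longer uses, so its residual bundle is not individually rational. The regulator gains nothing from this, because it could have obtained the same total from $\{x,z\}$ by charging $0$ for $x$ and $1$ for $z$.
\end{example}

\subsection{A regulator that maximizes its receipts}

The regulator in Proposition~\ref{prop:necessity} has a preference tailored to the offending agent. For quasilinear agents, this tailoring can be avoided. The regulator \textbf{maximizes its receipts} if $V_r(\Psi,m)=m$ for all $\Psi$. A quasilinear agent has \textbf{unit demand} if its valuation is $-\infty$ on all portfolios with at least two agreements. Such valuations are submodular.

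\begin{proposition}[Nonexistence with unit-demand agents]\label{prop:unit}
Suppose that a quasilinear agent $i$ violates HR. There is a market containing $i$ that has no setwise stable outcome, although the regulator maximizes its receipts and every ordinary agent other than $i$ has unit demand.
\end{proposition}

The agreements in this market are multilateral. Unit-demand agents who sign two agreements make those agreements mutually exclusive, and these exclusions replace the regulator's preference over portfolios. Such agents could obstruct blocks by holding large rents. The construction prevents this by giving the regulator three competing copies of its outside option.

\begin{corollary}[The largest quasilinear domain]\label{cor:quasi}
For a domain of quasilinear preferences that contains all unit-demand preferences, the following statements are equivalent:
\begin{enumerate}
\item it guarantees existence for a regulator that maximizes its receipts;
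\item it guarantees existence for all regulators;
\item each of its members satisfies HR.
\end{enumerate}
\end{corollary}

Proposition~\ref{prop:unit} shows that (i) implies (iii), and Proposition~\ref{prop:exist} shows that (iii) implies (ii).

\section{Hereditary revenue and submodularity}\label{sec:size}

Valuations in this section are real-valued. A valuation is monotone if it is nondecreasing under inclusion.

\subsection{Fractional subadditivity}

A \textbf{fractional partition} of $S$ assigns weights $\mu_A\ge0$ to the nonempty sets $A\subseteq S$ so that $\sum_{A\ni w}\mu_A=1$ for each $w\in S$. A valuation is \textbf{fractionally subadditive} if $v(S)\le\sum_A\mu_Av(A)$ for every $S$ and every fractional partition of $S$. A monotone valuation has this property exactly when it is \textbf{XOS}, that is, a maximum of nonnegative additive functions (\citealp{F09}).

\begin{proposition}[Between submodular and XOS]\label{prop:xos}
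Every submodular valuation satisfies HR, and every HR valuation is fractionally subadditive. Both converses fail, even for monotone valuations on three agreements.
\end{proposition}

The first implication was noted after Lemma~\ref{lem:lp}. Example~\ref{ex:packages}, with $c=4$ and $c=3$, refutes the two converses. For the second implication we use induction on $|S|$. Let $\mu$ be a fractional partition of $S\ne\varnothing$. Linear programming duality, applied to \eqref{eq:polyhedron}, gives a fractional partition $\lambda$ of $S$ with
\[
 R(S)=\sum_D\lambda_D\,[v(S)-v(S\setminus D)].
\]
For $A\subseteq S$ and $q\in P(A)$ we have $q(A)=\sum_D\lambda_D\,q(A\cap D)$, and therefore
\[
 R(A)\le\sum_D\lambda_D\,[v(A)-v(A\setminus D)].
\]
With $p$ as in \eqref{eq:hr}, it follows that
\begin{align*}
 \sum_D\lambda_D\,[v(S)-v(S\setminus D)]
 &=p(S)=\sum_A\mu_A\,p(A)\le\sum_A\mu_AR(A)\\
 &\le\sum_D\lambda_D\Bigl[\sum_A\mu_Av(A)-\sum_A\mu_Av(A\setminus D)\Bigr]\\
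 &\le\sum_D\lambda_D\Bigl[\sum_A\mu_Av(A)-v(S\setminus D)\Bigr].
\end{align*}
The last step uses the induction hypothesis: the nonempty sets $A\setminus D$, with weights $\mu_A$, form a fractional partition of $S\setminus D$. Since $\sum_D\lambda_D>0$, we obtain $v(S)\le\sum_A\mu_Av(A)$.

\subsection{Complementarities}

Proposition~\ref{prop:xos} rules out complementarity relative to the empty portfolio. Once the agent holds a single agreement, HR rules out nothing.

\begin{proposition}[Arbitrary marginal valuations]\label{prop:universal}
Let $v$ be any valuation on $E$, and let $z\notin E$. There is an HR valuation $\hat v$ on $E\cup\{z\}$ such that
\[
 \hat v(S\cup\{z\})-\hat v(\{z\})=v(S)\qquad\text{for all }S\subseteq E.
\]
If $v$ is monotone, $\hat v$ can be chosen monotone.
\end{proposition}

Let $n=|E|$. For a large $M>0$ and $S\subseteq E$, set
\[
 \hat v(S)=M|S|,\qquad \hat v(S\cup\{z\})=Mn+v(S).
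\]
This valuation has the required marginals and is monotone if $v$ is. Let $P,R$ refer to $v$ and $\hat P,\hat R$ to $\hat v$. On subsets of $E$ the valuation $\hat v$ is additive, so \eqref{eq:hr} holds there and $\hat R(S)=M|S|$.

For each $S\subseteq E$ fix $q^S\in P(S)$ with $q^S(S)=R(S)$, and take $M$ larger than all coordinates of these vectors. Extend $q^S$ to $S\cup\{z\}$ by charging $M(n-|S|)+v(S)$ for $z$. For $D\subseteq S$, the constraint of $\hat P(S\cup\{z\})$ indexed by $D$ holds because $q^S\in P(S)$. The constraint indexed by $D\cup\{z\}$ reads $q^S(D)\le M|D|$ and also holds. The constraints indexed by $S$ and by $\{z\}$ are tight, so the extended vector maximizes revenue and
\[
 \hat R(S\cup\{z\})=M(n-|S|)+v(S)+R(S).
\]
It charges $q^S(T)\le M|T|=\hat R(T)$ for $T\subseteq S$. For $T\subsetneq S$, it charges at most $\hat R(T\cup\{z\})$ for $T\cup\{z\}$ provided that
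\[
 v(S)+q^S(T)-v(T)-R(T)\le M\,|S\setminus T|.
\]
These finitely many inequalities hold for large $M$, which proves \eqref{eq:hr}.

\subsection{Distance from submodularity}

In the preceding construction, the complementarities are small relative to $M$. The next result shows that HR valuations need not be close to submodular ones even up to a constant factor.

\begin{proposition}[A polynomial gap]\label{prop:far}
Partition $n=k^2$ agreements into blocks $B_1,\dots,B_k$ of size $k$. The monotone valuation
\begin{equation}\label{eq:far}
 v(S)=\Bigl(\sum_{j=1}^k|S\cap B_j|^{5/4}\Bigr)^{1/2}
\end{equation}
satisfies HR. If $h$ is submodular, $\alpha\ge1$, and $h\le v\le\alpha h$, then $\alpha\ge n^{1/16}/2$.
\end{proposition}

In the other direction, \citet{BCIW12} prove that every XOS valuation $v$ on $n$ items satisfies $h\le v\le\sqrt n\,h$ for some $h$ that is the square root of a nonnegative additive function. Such an $h$ is submodular. By Proposition~\ref{prop:xos}, the gap for monotone HR valuations is therefore at most $\sqrt n$. The exact rate between these bounds remains open.

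\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:necessity}}

We use the notation of Section~\ref{sec:hr} for agent $i$. Since HR fails, there are a nonempty $S\subseteq E$ and $p^*\in P(S)$ with $V(S,-p^*(S))>0$ and $p^*(S)>f(S)$.

\paragraph{Thresholds.} We choose real numbers $t_U>f(U)$ for the nonempty sets $U\subseteq S$ in order of decreasing size. Start with $f(S)<t_S<p^*(S)$. Once $t_U$ is chosen, Lemma~\ref{lem:compact}(ii), applied to $U$ and $t_U$, gives numbers $s_T^U>f(T)$ for the nonempty $T\subsetneq U$. When $T$ is reached, choose $t_T>f(T)$ below all $s_T^U$ with $T\subsetneq U\subseteq S$. Since there are finitely many pairs $(T,U)$, some $\eta>0$ has the following property for every nonempty $U\subseteq S$:
\begin{equation}\label{eq:margin}
 p\in P(U),\ \ p(U)\ge t_U
 \quad\Longrightarrow\quad
 p(T)\ge t_T+2\eta\ \text{ for some nonempty }T\subsetneq U.
\end{equation}
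Put $t_\varnothing=0$. Take $L>0$ with $b(U)-t_U\le L$ for all $U\subseteq S$, take $M>\max\{1,L/\eta\}$, and let $M_U=M^{|S\setminus U|}$. Then
\begin{equation}\label{eq:slopes}
 M_T\,\eta>M_U\,L\qquad\text{whenever }T\subsetneq U\subseteq S.
\end{equation}

\paragraph{The market.} The agreements in $E$ are signed by $i$ and $r$. For $k=1,2$, a new agreement $z_k$ is signed by $r$ and a passive agent $j_k$. The regulator's utility is
\[
 V_r(\Psi,m)=
 \begin{cases}
 m&\text{if }\Psi=\varnothing,\\
 1+M_S(m-t_S)&\text{if }\Psi=S,\\
 1+M_U(m-t_U)&\text{if }\Psi=U\cup\{z_k\}\text{ with }U\subsetneq S\text{ and }k\in\{1,2\},\\
 -\infty&\text{otherwise.}
 \end{cases}
\]
This regulator is monotone and satisfies the monetary preference conditions.

Let $Y$ be individually rational, and let $U$ and $p\in P(U)$ be $i$'s portfolio and payments. The regulator's utility is finite, so $U\subseteq S$ and some $z_k$ is not executed. Fix such a $k$; agent $j_k$ has utility $0$. No passive agent makes a positive payment in $Y$, so the regulator's receipts are at most $p(U)$. We show that $Y$ is blocked.

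\paragraph{Case 1: $u_r(Y)<1$.} Consider the outcome consisting of one contract for $z_k$, in which $j_k$ receives a small $\delta>0$. The regulator obtains $1-M_\varnothing\delta>u_r(Y)\ge0$. Both signatories gain and hold individually rational bundles, so this contract blocks $Y$.

\paragraph{Case 2: $u_r(Y)\ge1$ and $U=\varnothing$.} The receipts are at most $0$, so $u_r(Y)=1$. Let $Z=Y^*$ consist of the contracts for $S$ with payments $p^*$. This bundle is individually rational for $i$ and raises its utility above $0$. The regulator obtains $1+M_S(p^*(S)-t_S)>1$. Its bundle is individually rational because nonempty proper subsets of $S$ give it utility $-\infty$. Hence $Z$ blocks $Y$.

\paragraph{Case 3: $u_r(Y)\ge1$ and $U\ne\varnothing$.} Here
\[
 1\le u_r(Y)\le1+M_U(p(U)-t_U)\le1+M_UL.
\]
In particular $p(U)\ge t_U$, and \eqref{eq:margin} gives a nonempty $T\subsetneq U$ with $p(T)\ge t_T+2\eta$. Let $x$ be the contract for $z_k$ in which $j_k$ receives $\eta$. By signing $x$ and keeping only the contracts of $Y$ for $T$, the regulator obtains at least $1+M_T\eta$. This exceeds $u_r(Y)$ by \eqref{eq:slopes}.

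Let $Y^*$ be a subset of $Y\cup\{x\}$ that is best for the regulator. It is individually rational for $r$ and strictly better than $Y$. It contains $x$, because $Y$ is individually rational for $r$. Agent $j_k$ obtains $\eta>0$ from its only contract. Hence $\{x\}$ blocks $Y$. \qed

\subsection{Proof of Proposition~\ref{prop:unit}}

By Lemma~\ref{lem:lp}, there is a set $S$ with $f(S)<R(S)$. Choose it minimal under inclusion. Then $S$ is nonempty, $R(S)$ is finite, and $f(T)=R(T)$ for all $T\subsetneq S$. Let $\mathcal T$ be the family of nonempty proper subsets of $S$. Fix a real $t$ with $f(S)<t<R(S)$, and take the numbers $s_T>R(T)$, $T\in\mathcal T$, from Lemma~\ref{lem:compact}(ii). Choose $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
 R(S)-\varepsilon\ge t,\qquad s_T-4\varepsilon>R(T)\quad(T\in\mathcal T).
\end{equation}
Slightly lowering a revenue-maximizing vector gives $p^\circ\in P(S)$ with $p^\circ(S)>R(S)-\varepsilon$ and $v(S)-p^\circ(S)>0$.

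\paragraph{The market.} Add the new agreements $a_1,a_2,a_3$ and $z_T$, $T\in\mathcal T$. Declare the following pairs of agreements to be in \emph{conflict}: any two new agreements; $a_k$ and $w$, for every $k$ and every $w\in S$; and $z_T$ and $w$, for every $T\in\mathcal T$ and every $w\in S\setminus T$. For a constant $K$, put $A=K|S|+R(S)-\varepsilon$ and
\begin{gather*}
 g(w)=K\quad(w\in S),\qquad g(w)=-\infty\quad(w\in E\setminus S),\\
 g(a_k)=A,\qquad g(z_T)=A-K|T|-s_T+4\varepsilon.
\end{gather*}
Choose $K$ so large that
\begin{align}
 &K+p_w^\circ>0\quad(w\in S),
 &&g(z_T)>2\varepsilon\quad(T\in\mathcal T),\label{eq:K1}\\
 &K|U|+R(U)<A\quad(U\subsetneq S),
 &&g(z_T)+K|U|+R(U)<A\quad(U\subseteq T\in\mathcal T).\label{eq:K2}
\end{align}
For $U=T$, the last inequality follows from \eqref{eq:eps} and does not involve $K$. In each of the others, the coefficient of $K$ is strictly greater on the side that is required to be larger, so such a $K$ exists.

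The regulator signs all agreements and maximizes its receipts. Agent $i$ signs the agreements in $E$. There are two kinds of \emph{auxiliary} agents, both quasilinear with unit demand. Each agreement $w$, old or new, has a \emph{sponsor}, who signs only $w$ and values it at $g(w)$. Each conflicting pair has a \emph{guard}, who signs exactly those two agreements, values each alone at $0$, and values the pair at $-\infty$. Note that a bundle is individually rational for the regulator exactly when its receipts from each contract are nonnegative.

Suppose that $Y$ is setwise stable. It executes no conflicting pair and no agreement in $E\setminus S$. Each auxiliary agent thus holds at most one contract and has nonnegative utility. Let $\xi\ge0$ be the total utility of the auxiliary agents, let $\rho=u_r(Y)\ge0$, and let $U\subseteq S$ and $p\in P(U)$ be $i$'s portfolio and payments. Since transfers are balanced,
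\begin{equation}\label{eq:account}
 \rho+\xi=\sum_{w\in\tau(Y)}g(w)+p(U).
\end{equation}

\paragraph{Step 1: competition limits rents.} We claim that
\begin{equation}\label{eq:compete}
 \rho+\xi/2\ge A.
\end{equation}
At least two of $a_1,a_2,a_3$ are not executed, say $a_1$ and $a_2$. The only auxiliary agent who signs both is their guard, whose utility is $0$. For one of them, say $a_1$, the auxiliary signatories therefore have total utility at most $\xi/2$ in $Y$. If \eqref{eq:compete} failed, a contract for $a_1$ could divide the surplus $A$ so that each signatory, including $r$, gets strictly more than in $Y$. This contract, taken alone as the final outcome, would block $Y$.

By \eqref{eq:compete}, the right-hand side of \eqref{eq:account} is at least $A$. If $Y$ executes $z_T$, then $\tau(Y)=U\cup\{z_T\}$ with $U\subseteq T$, which \eqref{eq:K2} excludes because $p(U)\le R(U)$. If $Y$ executes no new agreement, \eqref{eq:K2} forces $U=S$. Hence $\tau(Y)=\{a_k\}$ for some $k$, or $\tau(Y)=S$.

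\paragraph{Step 2: $\tau(Y)=\{a_k\}$ is impossible.} In this case $\rho+\xi=A$, so \eqref{eq:compete} gives $\xi=0$ and $\rho=A$. Drop the contract for $a_k$ and sign contracts for $S$ in which $i$ pays $p^\circ$ and each auxiliary signatory obtains utility $\delta>0$. Each such signatory signs exactly one agreement in $S$. As $\delta\to0$, the regulator's receipts from $w$ tend to $K+p_w^\circ>0$, and its total receipts tend to $K|S|+p^\circ(S)>A$. For small $\delta$, all participants therefore gain and hold individually rational bundles. This contradicts stability.

\paragraph{Step 3: $\tau(Y)=S$ is impossible.} In this case \eqref{eq:account} and \eqref{eq:compete} give
\[
 A+\xi/2\le\rho+\xi=K|S|+p(S)\le A+\varepsilon.
\]
Hence $\xi\le2\varepsilon$, $\rho\le A+\varepsilon$, and $p(S)\ge R(S)-\varepsilon\ge t$. By the choice of the numbers $s_T$, some $T\in\mathcal T$ has $p(T)\ge s_T$.

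Keep the contracts for $T$, drop the others, and sign a contract for $z_T$ that gives each auxiliary signatory its utility in $Y$ plus $\delta>0$. None of these signatories signs an agreement in $T$, so each ends up with this contract alone, gains, and is individually rational. Agent $i$ does not sign $z_T$ and is not a participant.

Let $\xi'$ be the total utility in $Y$ of the auxiliary signatories of $z_T$, and let $\xi''$ be that of the auxiliary signatories of agreements in $T$. The two groups are disjoint, so $\xi'+\xi''\le\xi\le2\varepsilon$. The regulator's receipts from each retained contract are nonnegative, since $Y$ is individually rational. As $\delta\to0$, its receipts from the new contract tend to $g(z_T)-\xi'$, which is positive by \eqref{eq:K1}. Its total receipts tend to
\[
 K|T|+p(T)-\xi''+g(z_T)-\xi'\ \ge\ A+4\varepsilon-2\varepsilon\ >\ \rho.
\]
For small $\delta$ this is a setwise block, and we again have a contradiction. \qed

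\subsection{Proof of Proposition~\ref{prop:far}}

Write $q=5/4$. For a portfolio $S$, let $x_j=|S\cap B_j|$ and $G_x=\sum_jx_j^q$, so that $v(S)=\sqrt{G_x}$.

\paragraph{Step 1: revenue-maximizing payments.} For $x_j\ge1$, define
\begin{equation}\label{eq:pi}
 \pi_j(x)=\min_{\ell\in\{0,\dots,x_j-1\}}
 \frac{\sqrt{G_x}-\sqrt{G_x-x_j^q+\ell^q}}{x_j-\ell}>0,
\end{equation}
and let $p^S$ charge $\pi_j(x)$ for each agreement in $S\cap B_j$. For $D\subseteq S$, put $\delta_j=x_j^q-(x_j-|D\cap B_j|)^q$. The function $\delta\mapsto\sqrt{G_x}-\sqrt{G_x-\delta}$ is convex on $[0,G_x]$ and vanishes at $0$, so it is superadditive. Therefore
\[
 p^S(D)\le\sum_j\Bigl(\sqrt{G_x}-\sqrt{G_x-\delta_j}\Bigr)
 \le\sqrt{G_x}-\sqrt{G_x-\textstyle\sum_j\delta_j}
 =v(S)-v(S\setminus D),
\]
and $p^S\in P(S)$. Conversely, let $p\in P(S)$ and let $\ell$ attain the minimum in \eqref{eq:pi}. Averaging the constraints in \eqref{eq:polyhedron} over all $D\subseteq S\cap B_j$ of size $x_j-\ell$ gives $p(S\cap B_j)\le x_j\pi_j(x)$. Hence $R(S)=p^S(S)$.

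By Lemma~\ref{lem:lp}, HR follows once we show that $p^S(T)\le R(T)$ for every nonempty $T\subseteq S$. Let $y_j=|T\cap B_j|$. In Steps 2--4, indices range over the blocks with $y_j\ge1$. Put
\[
 \Gamma=\frac{G_x}{G_y}\ge1,\qquad
 \theta_j=\Bigl(\frac{x_j}{y_j}\Bigr)^q\ge1,\qquad
 \sigma_j=\frac{y_j^q}{G_y},\qquad
 \omega_j=\frac{y_j\pi_j(y)}{R(T)}.
\]
Then $\sum_j\sigma_j=\sum_j\omega_j=1$ and $\sum_j\sigma_j\theta_j\le\Gamma$. For $0\le\ell<a$, let
\begin{equation}\label{eq:gamma}
 \gamma(a,\ell)=\frac{a^q-\ell^q}{a-\ell}
 =q\int_0^1\bigl((1-s)\ell+sa\bigr)^{1/4}\,ds.
\end{equation}

\paragraph{Step 2: how fast payments can rise.} We claim that
\begin{equation}\label{eq:ratio}
 \frac{\pi_j(x)}{\pi_j(y)}\le\theta_j^{1/5}\,\Gamma^{-1/4}.
\end{equation}
Let $\ell<y_j$ attain the minimum defining $\pi_j(y)$, and put $H_y=G_y-y_j^q+\ell^q$ and $H_x=G_x-x_j^q+\ell^q$. Then $0\le H_y\le G_y$ and $H_y\le H_x$. Using the same $\ell$ for $x$, we have
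\begin{equation}\label{eq:piforms}
 \pi_j(y)=\frac{\gamma(y_j,\ell)}{\sqrt{G_y}+\sqrt{H_y}},
 \qquad
 \pi_j(x)\le\frac{\gamma(x_j,\ell)}{\sqrt{G_x}+\sqrt{H_x}}.
\end{equation}
Since $(1-s)\ell+sx_j\le(x_j/y_j)\bigl((1-s)\ell+sy_j\bigr)$, formula \eqref{eq:gamma} gives
\[
 \gamma(x_j,\ell)\le(x_j/y_j)^{1/4}\gamma(y_j,\ell)=\theta_j^{1/5}\gamma(y_j,\ell).
\]
Moreover,
\[
 \frac{\sqrt{G_y}+\sqrt{H_y}}{\sqrt{G_x}+\sqrt{H_x}}
 \le\frac{\sqrt{G_y}+\sqrt{H_y}}{\sqrt{G_x}+\sqrt{H_y}}
 \le\frac{2\sqrt{G_y}}{\sqrt{G_x}+\sqrt{G_y}}
 =\frac{2}{1+\sqrt\Gamma}\le\Gamma^{-1/4}.
\]
Together these bounds prove \eqref{eq:ratio}.

\paragraph{Step 3: revenue shares.} We claim that $\omega_j\le\frac54\sigma_j$. By \eqref{eq:gamma}, $\gamma(y_j,\ell)\ge\gamma(y_j,0)=y_j^{q-1}$. The first formula in \eqref{eq:piforms} thus gives, for every $j$,
\[
 y_j\pi_j(y)\ge\tfrac12\,\sigma_j\sqrt{G_y}.
\]
Taking $\ell=0$ in the definition of $\pi_j(y)$ gives
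\[
 \frac{y_j\pi_j(y)}{\sqrt{G_y}}\le1-\sqrt{1-\sigma_j}
 =\frac{\sigma_j}{1+\sqrt{1-\sigma_j}}
 \le\frac{\sigma_j}{2-\sigma_j}\le\tfrac12\,\sigma_j(1+\sigma_j).
\]
Apply the upper bound to block $j$ and the lower bound to all other blocks. Then
\[
 \omega_j\le\frac{\sigma_j(1+\sigma_j)}{\sigma_j(1+\sigma_j)+(1-\sigma_j)}
 =\sigma_j\,\frac{1+\sigma_j}{1+\sigma_j^2}\le\tfrac54\,\sigma_j,
\]
where the last step uses $5(1+\sigma^2)-4(1+\sigma)=(2\sigma-1)^2+\sigma^2\ge0$.

\paragraph{Step 4: hereditary revenue.} Step 3 and Bernoulli's inequality give
\[
 \sum_j\omega_j\theta_j=1+\sum_j\omega_j(\theta_j-1)
 \le1+\tfrac54(\Gamma-1)\le\Gamma^{5/4}.
\]
By \eqref{eq:ratio} and Jensen's inequality,
\[
 \frac{p^S(T)}{R(T)}=\sum_j\omega_j\frac{\pi_j(x)}{\pi_j(y)}
 \le\Gamma^{-1/4}\Bigl(\sum_j\omega_j\theta_j\Bigr)^{1/5}\le1.
\]
Thus $v$ satisfies HR.

\paragraph{Step 5: the gap.} Let $h$ be submodular with $h\le v\le\alpha h$, so that $h(\varnothing)=0$. Put $T_0=\varnothing$. For $j=1,\dots,k$, obtain $T_j$ from $T_{j-1}$ by adding an element of $B_j$ with the largest marginal value under $h$. We have $h(T_j)\le v(T_j)\le k^{1/2}$ and $h(T_{j-1}\cup B_j)\ge v(B_j)/\alpha=k^{5/8}/\alpha$. Submodularity then gives
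\[
 h(T_j)-h(T_{j-1})
 \ge\frac{h(T_{j-1}\cup B_j)-h(T_{j-1})}{k}
 \ge\frac{k^{5/8}/\alpha-k^{1/2}}{k}.
\]
Summing over $j$ yields $k^{1/2}\ge h(T_k)\ge k^{5/8}/\alpha-k^{1/2}$. Hence $\alpha\ge k^{1/8}/2=n^{1/16}/2$. \qed

\end{document}
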